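# Optimal Rates for Robust and Communication-Efficient Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning over a network whose nodes compute gradients until a deadline and communicate only through a quantizer. For this model, Reisizadeh et al. (2019) proved a rate of $O(T^{-1/3})$ for non-convex losses and nearly $O(T^{-1/2})$ for strongly convex losses. We give a method, `QuanTimed-AGT`, with rate $O(1/T)$ in the first case and an accelerated linear rate in the second. A variant has non-convex rate $O(T^{-2/3})$ uniformly in the sample size. With randomized rounding, messages use $O(1)$ bits per coordinate on average. Up to an exponentially decaying start-up term, both non-convex bounds then match the lower bounds for *unquantized* methods, with no logarithmic loss. The results also cover contractive compressors, for which they reduce the best known dependence on the spectral gap $1-\beta$ in comparable non-convex bounds from $(1-\beta)^{-3}$ to $(1-\beta)^{-1/2}$. The main tool is a proof that accelerated gossip tolerates a constant relative coding error, however small the gap is.

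## 1 Introduction

In collaborative learning, $n$ nodes with $m$ samples each fit one model by talking to their neighbors. Slow nodes and long messages both increase the running time. The `QuanTimed-DSGD` method of Reisizadeh, Taheri, Mokhtari, Hassani and Pedarsani [1] addresses these problems with a computation deadline and a quantizer. Its non-convex guarantee requires $O(\nu^{-3})$ iterations to bring the squared gradient norm and the consensus error below $\nu$.

We show that, in the same model, quantization and random speeds cost only a constant factor in the leading terms of the non-convex complexity, once speed is measured by the effective batch size of [1]. The table lists iteration counts. Smoothness, initial gap and batch size are set to one, and start-up costs are omitted. The gradient variance is $\gamma^2$. The parameter $\delta\in(0,1]$ measures the quality of the compressor and equals $1$ for the quantizers of [1].

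| Method | Messages | Iterations for accuracy $\nu$ |
|---|---|---|
| `QuanTimed-DSGD` [1] | quantized | $\nu^{-3}$ (dependence on $\nu$ only) |
| MoTEF-VR [2] | compressed | $\frac{\gamma}{n\nu^{3/2}}+\frac{\gamma^{2/3}}{n^{2/3}\delta^{1/3}(1-\beta)^{2/3}\nu^{4/3}}+\frac{1}{\delta(1-\beta)^3\nu}$ |
| **Theorem 2(b)** | either | $\frac{\gamma}{n\nu^{3/2}}+\frac{1}{\delta\sqrt{1-\beta}\,\nu}$ |
| DEAREST [3] | exact | $\frac{\sqrt{m/n}}{\nu}+\frac{1}{\sqrt{1-\beta}\,\nu}$ |
| **Theorem 2(a)** | either | $\frac{\sqrt{m/n}}{\nu}+\frac{1}{\delta\sqrt{1-\beta}\,\nu}$ |

For strongly convex losses with condition number $\kappa$, Theorem 1 gives linear convergence with square-root dependence on both $\kappa$ and $1/(1-\beta)$.

Two arguments drive these results. First, Nesterov's recursion, applied to averaging, dissipates energy proportional to the squared movement of the transmitted variable. The constant of proportionality does not depend on the graph. The error from coding differences is also proportional to that squared movement, so the dissipation absorbs it. Second, we accelerate a table-based gradient estimator by anchoring it to a moving average of past iterates. No node then has to wait for another to finish a pass over its data.

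**Related Work.** Zhao and Liu [4] use gradient tracking to handle persistent communication noise. For contractive compressors, CHOCO [5] was followed by BEER [6], DoCoM [7], and MoTEF and MoTEF-VR [2]. The last is the strongest comparable non-convex result we know, and its authors leave the improvement of the factor $(1-\beta)^{-3}$ open. The linear rates in [2, 6, 8] are not accelerated. The quantized method of [9] is accelerated, but converges only to a neighborhood of the optimum. With exact messages, optimal non-convex finite-sum rates appear in [3], and accelerated strongly convex rates in [10, 11, 12].

Momentum and compressed gossip were combined in [13]. The closest result to our gossip lemma is Ascent-gossip, by Yang et al. [14]. It reduces the relative squared coding error to $O((1-\beta)^2)$ at each step, and needs $O(\delta^{-1}(1-\beta)^{-1/2}\log\frac{2}{1-\beta})$ rounds for a constant contraction. Lemma 2 removes this logarithm, which is what allows a constant bit rate. It also permits absolute errors. The work [14] concerns online regret and lists offline stochastic optimization as future work.

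We borrow several ingredients: public copies updated by compressed differences [5], repeated compression of residuals [15], shrinking quantization scales [16], and gradient tracking [17] with multi-round gossip as in [3]. The estimators are SAGA [18], STORM [19] and ZeroSARAH [20]. The anchor adapts the negative momentum of Katyusha [21], and our treatment of accelerated tracking follows [22, 23]. The extra damping in Nesterov's method is related to the gradient correction studied in [24].

## 2 Problem Setup

Node $i$ holds differentiable losses $\ell_{i1},\dots,\ell_{im}:\mathbb R^p\to\mathbb R$. As in [1], the objective is the empirical risk
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m\ell_{ij}(x).
$$
The data are fixed and may differ arbitrarily across nodes. The i.i.d. data of [1] are covered by conditioning. Fix positive numbers
$$
\Delta\ge f(0)-\inf f,\qquad G^2\ge\frac1{mn}\sum_{i,j}\|\nabla\ell_{ij}(0)\|^2 .
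$$

The nodes form a connected undirected graph. In one **iteration**, each node may compute until the deadline $T_d$ and may broadcast one output of a quantizer $Q$ to its neighbors. The budget $T$ counts all iterations, including initialization and inner loops.

**Notation.** For a family $X=(x_1,\dots,x_n)$ of vectors, write $\bar x$ for its mean, $X^\perp=(x_i-\bar x)_i$, and $\|X\|^2=\frac1n\sum_i\|x_i\|^2$. A single vector is identified with the constant family. For a table $h=(h_{ij})$ of vectors, write $\|h\|^2=\frac1{mn}\sum_{i,j}\|h_{ij}\|^2$ and $\mathrm{av}(h)_i=\frac1m\sum_jh_{ij}$. Finally, let
$$
\nabla\ell(X)=(\nabla\ell_{ij}(x_i))_{ij},\qquad \nabla F(X)=(\nabla f_i(x_i))_i .
$$

## 3 Proposed `QuanTimed-AGT` Method

The name stands for accelerated gossip and tracking. The method uses two small absolute constants $\alpha,\rho\in(0,1/4]$, fixed in the proofs. The problem parameters $\beta,\delta,\sigma,K,\gamma,\mu$ are defined in Section 4. We state the algorithms for smoothness constant $K=1$. In general, first divide the losses, and hence $\Delta,G,\gamma,\mu$, by $K$.

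**Computation Model.** In iteration $r$, node $i$ can complete $N_{i,r}\ge1$ gradient evaluations. These counts are i.i.d. and independent of all other randomness. Put
$$
b=1/\mathbb E[1/N_{i,r}]\ge1 .
$$
This is the effective batch size $T_d/\mathbb E[1/\text{speed}]$ of [1].

**Deadline-Based Gradient Computation.** A *sampling period of size $R$* lasts $3R$ iterations, and we write $B=Rb$. During the period, node $i$ draws indices uniformly with replacement and allots two evaluations to each. Let $\mathcal I_i$ be the multiset of indices it finishes, and let $\mathrm{av}_{\mathcal I}(h)_i=|\mathcal I_i|^{-1}\sum_{j\in\mathcal I_i}h_{ij}$. Given a stored table $h$, the two estimators are
$$
V=\mathrm{av}(h)+\mathrm{av}_{\mathcal I}\big(\nabla\ell(X)-h\big), \tag{1}
$$
$$
V_{t+1}=(1-q)V_t+q\,\mathrm{av}(h)+\mathrm{av}_{\mathcal I}\big(\nabla\ell(X_{t+1})-(1-q)\nabla\ell(X_t)-qh\big). \tag{2}
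$$
To *refresh $h$ at $X$* means to set $h_{ij}=\nabla\ell_{ij}(x_i)$ for the indices $j\in\mathcal I_i$ just drawn.

**Quantized Message-Passing.** Each communicated family $X$ carries a *public copy* $\hat X$, where $\hat x_i$ is known to node $i$ and its neighbors. Linear combinations act on the public copies too, and this needs no communication. Gradient estimates and zero initial values have public copy $0$. The seminorm
$$
|X|^2=\|X^\perp\|^2+\|X-\hat X\|^2
$$
measures disagreement and coding error together. A gradient estimate satisfies $|V|^2\le2\|V\|^2$.

> **Algorithm 1: gossip block with input $U$ and tolerance $\tau$**
>
> Let $L=(I-W)/4$, $\vartheta=\sqrt{(1-\beta)/8}$, $k_0=\lceil(2/\vartheta)\ln(72/\rho)\rceil$ and $s=(\tau/\sigma)\sqrt{\vartheta/672}$. Set $u_0=w_0=U$, $z_0=\vartheta U$ and $\hat w=\hat w_{-1}=\hat U$. For $k=0,\dots,k_0-1$:
>
> 1. Repeat $\lceil8/\delta\rceil$ times: each node $i$ broadcasts $Q((w_{k,i}-\hat w_i)/s)$, and $s$ times this message is added to $\hat w_i$. Call the result $\hat w_k$.
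> 2. Set
> $$u_{k+1}=w_k-L\hat w_k,\qquad z_{k+1}=(1-\vartheta)z_k+\vartheta^2w_k-L\hat w_k,\qquad w_{k+1}=\frac{u_{k+1}+z_{k+1}}{1+\vartheta}.$$
>
> Return $w_{k_0}$ with public copy $\hat w_{k_0-1}$.

Let $\mathrm{Mix}_J(U;\tau)$ denote $J$ consecutive blocks, where block $l=1,\dots,J$ has squared tolerance $2^{J-l}\tau^2$. All scales are fixed in advance, so no side information is sent.

**Algorithm Update.** There is one outer loop for each class of losses.

> **Algorithm 2: strongly convex losses**
>
> Choose $n_0\in[1,n]$. Set $\theta=\sqrt{\alpha\mu}$, $J=\lceil\log_2(2n_0)\rceil$,
> $$R=\big\lceil2(1+\sqrt{m/n_0}+\theta m)/b\big\rceil,\qquad q=\min\{1/2,\ B/(B+m)\}.$$
> Let $S$ be the number of passes through steps 1–6 that fit in $T$ iterations, and let $\tau_t^2=(1-\theta/4)^t(\Delta+G^2)/S$. Start with $U_0=Z_0=A_0=Y_{-1}=V_{-1}=0$ and $h=0$. For $t=0,\dots,S-1$:
>
> 1. $X_t=(Z_t+qA_t+(1-q)U_t)/(1+\theta)$.
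> 2. In a period of size $R$, compute $V_t$ by (1) at $X_t$. Then refresh $h$ at $X_t$.
> 3. $Y_t=\mathrm{Mix}_J(Y_{t-1}+V_t-V_{t-1};\tau_t)$.
> 4. $U_{t+1}=\mathrm{Mix}_1(X_t-\alpha Y_t;\tau_t)$.
> 5. $Z_{t+1}=\mathrm{Mix}_1((1-\theta)Z_t+\theta^2X_t-\alpha Y_t;\tau_t)$.
> 6. $A_{t+1}=\mathrm{Mix}_1((1-q)A_t+qU_t;\tau_t)$.
>
> Output $U_S$.

> **Algorithm 3: non-convex losses**
>
> Choose one of two variants. In both, $S=\lfloor cT/R\rfloor$ and $J=\lfloor cT/\Lambda\rfloor$, where $\Lambda=1/(\delta\sqrt{1-\beta})$ and $c$ is a small absolute constant.
>
> - **(a), with a table:** $R=\lceil\Lambda+(1+\sqrt{m/n})/b\rceil$, $\;q=B/(B+m)$, $\;\epsilon=(1-q)^SG^2$.
> - **(b), with $h\equiv0$:** $R=\lceil\Lambda+(\gamma^2T/(\Delta n^2b^2))^{1/3}\rceil$, $\;q=1/(nB)$, $\;\epsilon=q^2\gamma^2+q\gamma^2/S$.
>
> If $S=0$, output $0$. Otherwise let $\tau^2=\Delta/S+2^{-J}G^2+\epsilon$, $X_0=0$ and $h=0$. In variant (a), refresh $h$ at $X_0$ during $S$ periods of size $R$. In both variants, compute $V_0$ by (1) at $X_0$ in one period of size $SR$, and set $Y_0=\mathrm{Mix}_J(V_0;\tau)$. For $t=0,\dots,S-1$:
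>
> 1. $X_{t+1}=\mathrm{Mix}_1(X_t-\alpha Y_t;\tau)$.
> 2. In a period of size $R$, compute $V_{t+1}$ by (2). In variant (a), then refresh $h$ at $X_{t+1}$.
> 3. $Y_{t+1}=\mathrm{Mix}_1(Y_t+V_{t+1}-V_t;\tau)$.
>
> Output $X_t$ for a uniformly random $t\in\{0,\dots,S-1\}$.

## 4 Convergence Analysis

We state the assumptions and results here. The proofs are in Section 5. The letters $C,c$ denote positive absolute constants.

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and supported on the edges and the diagonal. It satisfies $W\mathbf1=\mathbf1$, and its second largest eigenvalue is at most $\beta\in[0,1)$.

**Assumption 2.** There are $\delta\in(0,1]$ and $\sigma>0$ such that every call to $Q$ satisfies, conditionally on the past,
$$
\mathbb E\|Q(x)-x\|^2\le(1-\delta)\|x\|^2+\delta\sigma^2 .
$$

The case $\delta=1$ is the quantizer assumption of [1] with unbiasedness dropped. Contractive compressors, such as top-$k$, satisfy Assumption 2 for every $\sigma>0$. Throughout,
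$$
\Lambda=\frac1{\delta\sqrt{1-\beta}} .
$$

**Assumption 3.** For all $i,x,y$, $\ \frac1m\sum_j\|\nabla\ell_{ij}(x)-\nabla\ell_{ij}(y)\|^2\le K^2\|x-y\|^2$.

**Assumption 4.** For all $i,x$, $\ \frac1m\sum_j\|\nabla\ell_{ij}(x)-\nabla f_i(x)\|^2\le\gamma^2$.

Assumption 3 is weaker than the smoothness of each loss required in [1]. Assumption 4 is their variance bound, imposed on the distribution that a node actually samples. Only Theorem 2(b) uses it.

An absolute error can always be hidden by magnifying the input of $Q$, at the price of longer messages. To exclude this, define the **load** of a run as the average, over all messages, of $\mathbb E\|\text{input of }Q\|^2/\sigma^2$. Both theorems bound the load by an absolute constant.

**Remark 1 (bits).** Randomized rounding to the grid $\eta\mathbb Z^p$, the example in [1] with unrestricted range, has $\delta=1$ and $\sigma^2=p\eta^2/4$. It satisfies $\mathbb E\|Q(x)\|^2\le\|x\|^2+\sigma^2$. If the load is at most $C$, the transmitted integers therefore have average second moment at most $(C+1)/4$. A signed unary code spends at most $|k|+2$ bits on the integer $k$. Thus the expected number of bits per coordinate, averaged over the run, is an absolute constant.

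### 4.1 Strongly Convex Setting

**Assumption 5.** Each $\ell_{ij}$ is $K$-smooth and $\mu$-strongly convex.

These are the conditions on the losses in [1, Theorem 1]. Let $\kappa=K/\mu$, and let $x^*$ minimize $f$.

**Theorem 1 (Strongly Convex Losses).** *Let Assumptions 1, 2 and 5 hold. For every $T\ge1$ and $n_0\in[1,n]$, Algorithm 2 uses at most $T$ iterations, has load at most $C$, and satisfies*
$$
\frac1n\sum_{i=1}^n\mathbb E\|x_i^{\rm out}-x^*\|^2\le C\,\frac{\Delta+G^2/K}{\mu}\,
\exp\left(-\frac{cT}{\sqrt\kappa\,\Lambda\log(2n_0)+\big(m+\sqrt{\kappa m/n_0}\big)/b}\right).
$$

**Remark 2.** Take $\delta=1$. For $n_0=1$, the network term is $\sqrt{\kappa/(1-\beta)}$, which is the optimal order for exact messages [10]. The computation term $(m+\sqrt{\kappa m})/b$ is the one obtained with exact messages in [11]. For $n_0=n$, the computation term is the single-machine complexity $mn+\sqrt{\kappa mn}$ of [21] divided by $nb$. This full speedup multiplies the network term by $\log(2n)$. We do not know whether that factor is necessary.

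### 4.2 Non-convex Setting

We bound the two error criteria of [1] together, through
$$
\mathrm{Err}=\mathbb E\|\nabla f(\bar x^{\rm out})\|^2+\frac{K^2}{n}\sum_{i=1}^n\mathbb E\|x_i^{\rm out}-\bar x^{\rm out}\|^2 .
$$

**Theorem 2 (Non-convex Losses).** *Let Assumptions 1–3 hold and let $T\ge1$.*

*(a) Variant (a) of Algorithm 3 satisfies*
$$
\mathrm{Err}\le C\left[\frac{K\Delta}{T}\left(\Lambda+\frac1b\sqrt{\frac mn}\right)+G^2\exp\left(-\frac{cT}{\Lambda+m/b}\right)\right].
$$

*(b) If Assumption 4 also holds, variant (b) satisfies*
$$
\mathrm{Err}\le C\left[\frac{K\Delta\Lambda}{T}+\left(\frac{K\Delta\gamma}{nbT}\right)^{2/3}+\frac{\gamma^2}{nbT}+G^2\exp\left(-\frac{cT}{\Lambda}\right)\right].
$$

*In both cases the algorithm uses at most $T$ iterations and has load at most $C$.*

Part (b) does not involve $m$. Its proof is unchanged if the nodes draw fresh samples and averages over $j$ become expectations. It therefore also applies to the population risk of [1].

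**Remark 3 (optimality).** The following worst-case lower bounds are known for reaching $\|\nabla f\|^2\le\nu$, when $\nu\le cK\Delta$ and the dimension is unrestricted.

- For $n\ge2$ and $\beta\in[0,\cos(\pi/n)]$, there are a weight matrix and $K$-smooth local functions on which zero-respecting decentralized methods need $\Omega(K\Delta/(\nu\sqrt{1-\beta}))$ rounds. This holds even with exact gradients and messages [25, 26].
- For an average of $N$ functions that are each $K$-smooth, randomized methods need $\Omega(\sqrt N K\Delta/\nu)$ component gradients [27, Theorem 3.1].
- For a stochastic oracle with mean-squared smoothness $K$ and variance $\gamma^2$, randomized methods need $\Omega(K\Delta\gamma\nu^{-3/2}+\gamma^2/\nu)$ samples [28].

At constant speeds, $T$ iterations provide $T$ rounds and $nbT$ gradients. Take $N=mn$ and $\delta=1$. Then every non-exponential term in (a), and in the fresh-sample form of (b), is optimal up to a constant. This is a worst-case statement over local data. It does not exclude gains from similarity between nodes.

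**Remark 4 (costs).** Unlike the step sizes in [1], our parameters use bounds on the problem constants. Nodes store their neighbors' public copies, and the table variants store $m$ gradients per node. We have not optimized the numerical constants, and we report no experiments.

## 5 Supplementary Material

We take $K=1$; the general statements follow by rescaling. The symbol $\lesssim$ hides numerical constants that do not depend on $\alpha$ or $\rho$. All second moments below are finite, by induction from Assumptions 2 and 3.

### 5.1 Bounding the Stochastic Gradient Noises

**Lemma 1.** *Consider a sampling period of size $R$, and condition on the past.*

*(i) Let the table $a$ be determined by the past, and put $\xi=\mathrm{av}_{\mathcal I}(a)-\mathrm{av}(a)$. Then the $\xi_i$ are independent and centered, and*
$$
n\,\mathbb E\|\bar\xi\|^2=\mathbb E\|\xi\|^2\le\frac1{Bmn}\sum_{i,j}\|a_{ij}-\mathrm{av}(a)_i\|^2\le\frac{\|a\|^2}{B}.
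$$

*(ii) The probability $q'=\Pr(j\in\mathcal I_i)$ is the same for all $i,j$ and all periods of size $R$, and $q'\ge B/(B+m)$.*

*Proof.* Node $i$ can make $M=\sum_{r=1}^{3R}N_{i,r}\ge3$ evaluations, so $|\mathcal I_i|=\lfloor M/2\rfloor\ge M/3$. The inequality between the arithmetic and harmonic means gives $1/M\le(3R)^{-2}\sum_r1/N_{i,r}$. Hence $\mathbb E[1/|\mathcal I_i|]\le1/B$. Given the sizes $|\mathcal I_i|$, the indices are independent and uniform, which proves (i).

For (ii), use $1-(1-1/m)^k\ge1-\exp(-k/m)\ge(1+m/k)^{-1}$ with $k=|\mathcal I_i|$. The last expression is convex and decreasing in $1/k$. Jensen's inequality gives $q'\ge(1+m/B)^{-1}$. ∎

### 5.2 Bounding the Quantization Noise

**Lemma 2.** *Under Assumptions 1 and 2, the call $U^+=\mathrm{Mix}_J(U;\tau)$ takes $O(J\Lambda\log(1/\rho))$ iterations and preserves the mean exactly. Moreover,*
$$
\mathbb E|U^+|^2\le\rho^J\,\mathbb E|U|^2+2\tau^2,\qquad \text{load}\lesssim1+2^{-J}\,\mathbb E|U|^2/\tau^2 .
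$$

*Proof.* The call takes $Jk_0\lceil8/\delta\rceil$ iterations. We first analyze one block with tolerance $\tau$. Since $L\hat w_k$ has mean zero, induction shows that $u_k$, $w_k$ and $z_k/\vartheta$ all have the same mean as $U$.

*Step 1: an energy inequality.* On families of mean zero, the eigenvalues of $L$ lie in $[2\vartheta^2,1/2]$. On this subspace define $\|x\|_*^2=\langle x,L^{-1}x\rangle$, so that
$$
2\|x\|^2\le\|x\|_*^2\le\|x\|^2/(2\vartheta^2).
$$
Let $\mathcal E_k=\|u_k^\perp\|^2+\|z_k^\perp\|_*^2$ and $e_k=\hat w_k-w_k$. In this step, $u,z,w,e$ denote the mean-zero parts of $u_k,z_k,w_k,e_k$. Put
$$
y=(1-\vartheta)z+\vartheta^2w,\qquad g=L(w+e).
$$
From $(1+\vartheta)w=u+z$ we get $w-y=(1-\vartheta)u$. Also $\langle w,g\rangle=\|g\|_*^2-\langle e,g\rangle$. Expanding the squares gives
$$
\begin{aligned}
\mathcal E_{k+1}&=\|w-g\|^2+\|y-g\|_*^2\\
&=\|y\|_*^2+(1-\vartheta)^2\|u\|^2-\|y\|^2-\|g\|_*^2+\|g\|^2-2\langle y-g,e\rangle .
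\end{aligned}
$$
By convexity, and then by $w=y+(1-\vartheta)u$,
$$
\|y\|_*^2\le(1-\vartheta)\|z\|_*^2+\tfrac\vartheta2\|w\|^2\le(1-\vartheta)\|z\|_*^2+\vartheta(1-\vartheta)^2\|u\|^2+\vartheta\|y\|^2 .
$$
Now use $(1+\vartheta)(1-\vartheta)^2\le1-\vartheta$, $\ \vartheta\le\frac12$, $\ \|g\|_*^2\ge2\|g\|^2$, and
$$
2|\langle y-g,e\rangle|\le\tfrac14\|y\|^2+\tfrac12\|g\|^2+6\|e\|^2 .
$$
Together these give
$$
\mathcal E_{k+1}\le(1-\vartheta)\mathcal E_k-\tfrac14\|y\|^2-\tfrac12\|g\|^2+6\|e_k\|^2 .
$$
The increment of $w_k$ has mean zero and equals $((1-\vartheta)(y-\vartheta u)-2g)/(1+\vartheta)$. Therefore
$$
\|w_{k+1}-w_k\|^2\le3\|y\|^2+3\vartheta^2\|u\|^2+12\|g\|^2\le24\left(\tfrac14\|y\|^2+\tfrac12\|g\|^2+\tfrac\vartheta2\mathcal E_k\right).
$$
For arbitrary errors $e_k$ we have thus shown
$$
\mathcal E_{k+1}\le(1-\vartheta/2)\mathcal E_k-\tfrac1{24}\|w_{k+1}-w_k\|^2+6\|e_k\|^2 . \tag{3}
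$$

*Step 2: absorbing the coding error.* Let $r_k=w_k-\hat w_{k-1}$. By Assumption 2, one transmission takes a mean-square residual $a$ to at most $(1-\delta)a+\delta s^2\sigma^2$. After $j$ transmissions in step $k$, the mean-square residual is therefore at most
$$
(1-\delta)^j\,\mathbb E\|r_k\|^2+s^2\sigma^2 . \tag{4}
$$
In particular, $\mathbb E\|e_k\|^2\le\exp(-8)\,\mathbb E\|r_k\|^2+s^2\sigma^2$.

Put $P_k=\mathbb E[\mathcal E_k+\|r_k\|^2/48]$. Since $r_{k+1}=w_{k+1}-w_k-e_k$, inequality (3) gives
$$
P_{k+1}\le(1-\vartheta/2)\mathbb E\mathcal E_k+7\mathbb E\|e_k\|^2\le(1-\vartheta/2)P_k-\tfrac1{96}\mathbb E\|r_k\|^2+7s^2\sigma^2 . \tag{5}
$$
The last step uses $7\exp(-8)\le1/192$ and $(1-\vartheta/2)/48\ge3/192$.

We have $P_0\le\frac32\mathbb E|U|^2$ and $\|w_k^\perp\|^2\le2\mathcal E_k$. So the output $U'$ of the block satisfies
$$
\mathbb E|U'|^2\le48P_{k_0}\le72(1-\vartheta/2)^{k_0}\mathbb E|U|^2+672s^2\sigma^2/\vartheta\le\rho\,\mathbb E|U|^2+\tau^2 .
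$$
Summing (5) also gives
$$
\frac1{k_0}\sum_{k<k_0}\mathbb E\|r_k\|^2\le\frac{144}{k_0}\mathbb E|U|^2+672s^2\sigma^2 .
$$
By (4), the choice of $s$, and $k_0\vartheta\ge1$, the load of the block is $\lesssim1+\mathbb E|U|^2/\tau^2$.

*Step 3: several blocks.* Let $U^{(l)}$ be the output of block $l$, with $U^{(0)}=U$. Since $\rho\le1/4$, induction gives
$$
\mathbb E|U^{(l)}|^2\le\rho^l\,\mathbb E|U|^2+2\cdot2^{J-l}\tau^2 .
$$
The case $l=J$ is the contraction bound. The same inequality shows that $\mathbb E|U^{(l-1)}|^2/(2^{J-l}\tau^2)\le4+2^{1-J}\mathbb E|U|^2/\tau^2$. This bounds the load of every block. ∎

Since Mix preserves means, both outer algorithms satisfy $\bar y_t=\bar v_t$ for all $t$.

### 5.3 Proof of Theorem 1

Assume first that $S\ge1$. We have $\theta\le1/2$ and $B\ge\max\{2,\ 2\sqrt{m/n_0},\ 2\theta m\}$. It follows that
$$
\theta\le q\le\min\{1/2,q'\},\qquad n_0Bq\ge1 . \tag{6}
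$$
For the second inequality, note that either $q=1/2$ or $q\ge B/(2m)$.

Let $\Gamma=\Delta+G^2$ and $\omega_t=(1-\theta/4)^{-t}$. For a sequence $a_t$, write $[a]=\sum_{t=0}^{S-1}\omega_ta_t$. Then $[\tau^2]=\Gamma$ and $\omega_{t+1}\le2\omega_t$. Let $h_t$ be the table used to compute $V_t$, and define
$$
H_t=\mathbb E\|\nabla\ell(X_t)-h_t\|^2,\qquad \chi_t=\mathbb E\big(|U_t|^2+|Z_t|^2+|A_t|^2\big),\qquad \zeta_t=\mathbb E|Y_t|^2 .
$$
Note that $\mathbb E|X_t|^2\le3\chi_t$. By Lemma 1 and (6), the noise $\xi_t=V_t-\nabla F(X_t)$ is conditionally centered, with
$$
\mathbb E\|\xi_t\|^2\le n_0qH_t,\qquad \mathbb E\|\bar\xi_t\|^2\le qH_t . \tag{7}
$$

Define an affine function and its gap to $f$ by
$$
l_t(w)=\frac1n\sum_i\big(f_i(x_{i,t})+\langle\nabla f_i(x_{i,t}),w-x_{i,t}\rangle\big),\qquad D_t=f-l_t .
$$
Thus $D_t(w)$ is the average of the Bregman divergences of the $\ell_{ij}$ between $w$ and $x_{i,t}$. The standard inequalities for smooth, strongly convex functions give
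$$
\tfrac\mu2\|w-\bar x_t\|^2\le D_t(w)\le\tfrac12\|w-\bar x_t\|^2+\tfrac12\|X_t^\perp\|^2,\qquad \|\nabla\ell(w)-\nabla\ell(X_t)\|^2\le2D_t(w). \tag{8}
$$

Write $\mathbb 1_w$ for the point mass at $w$. Define probability measures by $\pi_0=\mathbb 1_0$ and $\pi_{t+1}=(1-q)\pi_t+q\mathbb 1_{\bar u_t}$. The mean of $\pi_t$ is the anchor $\bar a_t$. Put
$$
\phi_t=f(\bar u_t)-f(x^*),\qquad \psi_t=\int f\,d\pi_t-f(x^*),\qquad r_t=\frac{\|\bar z_t-\theta x^*\|^2}{2\alpha}.
$$
Let $\lambda=1-\theta+\theta/(2q)$, which lies in $[1,3/2]$ by (6). The potential and its dissipation are
$$
\Phi_t=\mathbb E(\phi_t+r_t+\lambda\psi_t),\qquad \Xi_t=\mathbb E\Big(D_t(\bar u_t)+q\int D_t\,d\pi_t+\alpha\|\bar v_t\|^2\Big).
$$
The next lemma is a descent inequality. The two after it bound its error terms by the dissipation.

**Lemma 3.** $\ \Phi_{t+1}\le(1-\theta/3)\Phi_t-\frac14\Xi_t+\alpha qH_t+\frac32\chi_t$.

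*Proof.* Drop the bars and the index $t$. Let $\mathbb E_t$ condition on the start of pass $t$, and let $g=\nabla l=\mathbb E_tv$. Since $u^+=x-\alpha v$, (8) gives
$$
f(u^+)\le l(x)-\alpha\langle g,v\rangle+\tfrac{\alpha^2}2\|v\|^2+\tfrac12\|X^\perp\|^2 .
$$
Put $d=(1-\theta)(z-\theta x^*)+\theta^2(x-x^*)$, so that $z^+-\theta x^*=d-\alpha v$. By convexity and $\theta^2=\alpha\mu$,
$$
r^+\le(1-\theta)r+\tfrac{\theta\mu}2\|x-x^*\|^2-\langle v,d\rangle+\tfrac\alpha2\|v\|^2 .
$$
Step 1 of the algorithm gives $x-d=\theta x^*+(1-\theta)(qa+(1-q)u)$. Since $l$ is affine,
$$
l(x)-\langle g,d\rangle=\theta\,l(x^*)+(1-\theta)\Big(q\int l\,d\pi+(1-q)l(u)\Big).
$$
Add the two inequalities and substitute $l=f-D$. By (8), the term $-\theta D(x^*)$ cancels $\frac{\theta\mu}2\|x-x^*\|^2$. As $\theta,q,\alpha\le1/2$, we obtain
$$
\begin{aligned}
\mathbb E_t(\phi^++r^+)\le{}&(1-\theta)\big(r+q\psi+(1-q)\phi\big)-\tfrac14\Big(D(u)+q\int D\,d\pi\Big)\\
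&-\alpha\|g\|^2+\tfrac{3\alpha}4\mathbb E_t\|v\|^2+\tfrac12\|X^\perp\|^2 .
\end{aligned}
$$
Now add $\lambda\psi^+=\lambda(1-q)\psi+\lambda q\phi$. The coefficient of $\phi$ becomes $1-\theta/2$. That of $\psi$ becomes $\lambda-\theta/2\le\lambda(1-\theta/3)$. Finally use $\|g\|^2=\mathbb E_t\|v\|^2-\mathbb E_t\|\bar\xi\|^2$, take expectations, and apply (7). ∎

**Lemma 4.** $\ q[H]\lesssim G^2+[\Xi]$.

*Proof.* We compare $h_t$ with the auxiliary table $\tilde h_t=\int\nabla\ell(w)\,d\pi_t(w)$. It satisfies $\tilde h_{t+1}=(1-q)\tilde h_t+q\nabla\ell(\bar u_t)$, so $\tilde h_{t+1}$ is determined before the draws of pass $t$. Let $M_t=\mathbb E(D_t(\bar u_t)+\int D_t\,d\pi_t)$, so that $qM_t\le\Xi_t$. By (8) and Jensen's inequality,
$$
\mathbb E\|\nabla\ell(X_t)-\tilde h_t\|^2\le2M_t,\qquad \mathbb E\|\nabla\ell(X_t)-\tilde h_{t+1}\|^2\le2M_t,\qquad \mathbb E\|\tilde h_{t+1}-\tilde h_t\|^2\le4q^2M_t .
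$$
Put $e_t=\mathbb E\|h_t-\tilde h_t\|^2$, so that $e_0\le G^2$. Each entry is refreshed with conditional probability $q'\ge q$. Young's inequality gives
$$
e_{t+1}\le2q'M_t+(1-q')\Big((1+\tfrac{q'}2)e_t+(1+\tfrac2{q'})4q^2M_t\Big)\le(1-\tfrac{q'}2)e_t+10q'M_t .
$$
By (6), $\omega_{t+1}\le\omega_t/(1-q'/4)$. Summing with these weights and rearranging gives $[e]\le4G^2/q'+40[M]$. The claim follows from $H_t\le2e_t+4M_t$. ∎

**Lemma 5.** *If $\rho$ is below a suitable absolute constant, then $[\chi]+[\zeta]\lesssim\Gamma+\rho[\Xi]$.*

*Proof.* Let $I_t=\mathbb E\|V_t-V_{t-1}\|^2$. Jensen's inequality gives $I_0\le G^2$. For $t\ge1$, (8) and smoothness give
$$
\|\nabla F(X_t)-\nabla F(\bar u_t)\|^2\le2D_t(\bar u_t),\qquad \|\nabla F(\bar u_t)-\nabla F(X_{t-1})\|^2\le\alpha^2\|\bar v_{t-1}\|^2+\|X_{t-1}^\perp\|^2 .
$$
With (7), these yield $I_t\lesssim n_0q(H_t+H_{t-1})+\Xi_t+\Xi_{t-1}+\chi_{t-1}$. By Lemma 4,
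$$
[I]\lesssim n_0(\Gamma+[\Xi])+[\chi]. \tag{9}
$$
The choice of $J$ ensures $\rho^J\le\rho/n_0$. Lemma 2 therefore gives
$$
\zeta_t\le\frac\rho{n_0}(2\zeta_{t-1}+4I_t)+2\tau_t^2,\qquad \chi_{t+1}\lesssim\rho(\chi_t+\zeta_t)+\tau_t^2, \tag{10}
$$
with $\zeta_{-1}=\chi_0=0$. Summing, we get $[\chi]+[\zeta]\lesssim\Gamma+\rho([\chi]+[\zeta]+[\Xi])$. For small $\rho$, the terms $\rho[\chi]$ and $\rho[\zeta]$ are absorbed on the left. ∎

We now prove the theorem. Strong convexity gives $r_0=\frac\mu2\|x^*\|^2\le\Delta$, so $\Phi_0\le\frac72\Delta$. Multiply Lemma 3 by $\omega_{t+1}$, sum over $t$, and apply Lemmas 4 and 5:
$$
\omega_S\Phi_S+\tfrac14[\Xi]\le\Phi_0+2\alpha q[H]+3[\chi]\lesssim\Gamma+(\alpha+\rho)[\Xi].
$$
Fix $\alpha$ and $\rho$ small enough to absorb the last term. Using Lemma 5 and (10) once more,
$$
\omega_S(\Phi_S+\chi_S)+[\Xi]+[\chi]+[\zeta]\lesssim\Gamma. \tag{11}
$$
Since $\mu\le1$, it follows that
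$$
\mathbb E\|U_S-x^*\|^2\le\frac2\mu\Phi_S+\chi_S\lesssim\frac\Gamma\mu\exp(-\theta S/4).
$$
This also holds when $S=0$, because $\|x^*\|^2\le2\Delta/\mu$. One pass takes $O(J\Lambda+R)$ iterations, so
$$
\theta(S+1)\ge\frac{cT}{\sqrt\kappa\,\Lambda\log(2n_0)+(m+\sqrt{\kappa m/n_0})/b}.
$$
This proves the rate.

For the load, use $1/\tau_t^2=S\omega_t/\Gamma$ in Lemma 2. The calls in step 3 have average load $\lesssim1+2^{-J}([\zeta]+[I])/\Gamma$. Those in steps 4–6 have average load $\lesssim1+([\chi]+[\zeta])/\Gamma$. Both are bounded by an absolute constant, by (9), (11) and $2^J\ge n_0$. ∎

### 5.4 Proof of Theorem 2

The algorithm takes $O(SR+S\Lambda+J\Lambda)$ iterations. Since $R\ge\Lambda$, this is at most $T$ when the constant $c$ in Algorithm 3 is small enough. That constant is chosen after $\rho$. If $S=0$, then $\mathrm{Err}=\|\nabla f(0)\|^2\le2\Delta\le2\Delta R/(cT)$, which implies the stated bounds. So assume $S\ge1$, and hence $J\ge1$.

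Both variants satisfy $q\le1\le B$ and $nBq\ge1$. In variant (a), the last inequality holds because $B\ge1+\sqrt{m/n}$ implies $nB^2\ge B+m$.

In this subsection, let $[a]=\sum_{t=0}^{S-1}a_t$ and $\Gamma=S\tau^2\ge\Delta$. Define
$$
d_t=\mathbb E\|X_{t+1}-X_t\|^2,\qquad e_t=qB\,\mathbb E\|V_t-\nabla F(X_t)\|^2,\qquad I_t=\mathbb E\|V_{t+1}-V_t\|^2,
$$
$$
\chi_t=\mathbb E|X_t|^2,\qquad \zeta_t=\mathbb E|Y_t|^2,\qquad \mathcal V=\sum_{t=0}^{S-1}\mathbb E\|\bar v_t\|^2 .
$$
In variant (a), let $H_t=\mathbb E\|\nabla\ell(X_t)-h_t\|^2$, where $h_t$ is the table used to compute $V_{t+1}$. In variant (b), let $H_t=\gamma^2$.

*Step 1: the table.* We claim that
$$
qH_0\le\Gamma,\qquad q^2[H]\le2\Gamma+4[d]. \tag{12}
$$
In variant (b), both follow from the definition of $\tau$. In variant (a), Lemma 1(ii) gives $H_0\le(1-q)^SG^2\le\Gamma$. Refreshed entries have zero error, so Young's inequality and Assumption 3 give
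$$
H_{t+1}\le(1-q)\Big((1+\tfrac q2)H_t+(1+\tfrac2q)d_t\Big)\le(1-\tfrac q2)H_t+\tfrac2qd_t .
$$
Summing yields $\frac q2[H]\le H_0+\frac2q[d]$, which proves (12).

*Step 2: the estimator.* By (2),
$$
V_{t+1}-\nabla F(X_{t+1})=(1-q)\big(V_t-\nabla F(X_t)\big)+\xi_{t+1}. \tag{13}
$$
Here $\xi_{t+1}$ is the noise of Lemma 1 for the table
$$
\big(\nabla\ell(X_{t+1})-\nabla\ell(X_t)\big)+q\big(\nabla\ell(X_t)-h_t\big).
$$
Thus $\mathbb E\|\xi_{t+1}\|^2\le2(d_t+q^2H_t)/B$. In variant (b), this uses the centered bound of Lemma 1 and Assumption 4. Similarly, the initial error $\xi_0=V_0-\nabla F(X_0)$ has $\mathbb E\|\xi_0\|^2\le H_0/(SB)$. Therefore
$$
e_0\le qH_0/S,\qquad e_{t+1}\le(1-q)e_t+2q(d_t+q^2H_t).
$$
Unrolling the recursion and using (12),
$$
[e]\le Se_0+2([d]+q^2[H])\le5\Gamma+10[d]. \tag{14}
$$
The $\xi_t$ are martingale differences whose components are conditionally independent. By (13), the errors at distinct nodes are therefore uncorrelated, and
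$$
\mathbb E\Big\|\bar v_t-\frac1n\sum_i\nabla f_i(x_{i,t})\Big\|^2=\frac{e_t}{nBq}\le e_t . \tag{15}
$$

*Step 3: consensus.* Rewrite (13) as
$$
V_{t+1}-V_t=\nabla F(X_{t+1})-\nabla F(X_t)-q\big(V_t-\nabla F(X_t)\big)+\xi_{t+1}.
$$
Since $q\le1\le B$, this gives $I_t\le4d_t+2e_t+2q^2H_t$. Hence $[I]\lesssim\Gamma+[d]$.

We have $\mathbb E\|V_0\|^2\le2G^2$, because $\|\nabla F(0)\|^2\le G^2$ and $\|\nabla\ell(0)-h_0\|^2\le G^2$. Lemma 2 now gives $\zeta_0\le4\rho^JG^2+2\tau^2\le6\tau^2$, and
$$
\zeta_{t+1}\le\rho(2\zeta_t+4I_t)+2\tau^2,\qquad \chi_{t+1}\le2\rho(\chi_t+\zeta_t)+2\tau^2 .
$$
Since $\chi_0=0$ and $2\rho\le1/2$, summation yields
$$
[\zeta]+\sum_{t=0}^S\chi_t\lesssim\Gamma+\rho[d].
$$
On the other hand, $\bar x_{t+1}-\bar x_t=-\alpha\bar v_t$, so $[d]\le\alpha^2\mathcal V+4\sum_{t=0}^S\chi_t$. Fix $\rho$ small enough to absorb $\rho[d]$. With (14), we conclude that
$$
[d]+[e]+[I]+[\chi]+[\zeta]\lesssim\Gamma+\alpha^2\mathcal V. \tag{16}
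$$

*Step 4: descent.* By Assumption 3, every $f_i$ is $1$-smooth. As $\alpha\le1/2$,
$$
f(\bar x_{t+1})\le f(\bar x_t)-\tfrac\alpha2\|\nabla f(\bar x_t)\|^2-\tfrac\alpha4\|\bar v_t\|^2+\tfrac\alpha2\|\nabla f(\bar x_t)-\bar v_t\|^2 .
$$
By smoothness and (15), the last squared norm has expectation at most $2\chi_t+2e_t$. Summing over $t$,
$$
\sum_{t=0}^{S-1}\mathbb E\|\nabla f(\bar x_t)\|^2+\tfrac12\mathcal V\le\frac{2\Delta}\alpha+2[\chi]+2[e].
$$
Insert (16), and fix $\alpha$ small enough that the resulting coefficient of $\mathcal V$ on the right is at most $1/4$. Then the sum of squared gradients, $\mathcal V$, and every term on the left of (16) are at most $C\Gamma$. Dividing by $S$ gives
$$
\mathrm{Err}\le C\tau^2 .
$$

*Step 5: load and rates.* By Lemma 2, the initial call to Mix has load $\lesssim1+2^{-J}G^2/\tau^2\le2$. The remaining calls have average load $\lesssim1+([\chi]+[\zeta]+[I])/\Gamma\le C$.

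It remains to bound $\tau^2=\Delta/S+2^{-J}G^2+\epsilon$. We have $S\ge cT/(2R)$ and $J\ge cT/(2\Lambda)$. The second inequality makes $2^{-J}G^2$ exponentially small in $T/\Lambda$.

In variant (a), $R\lesssim\Lambda+\sqrt{m/n}/b$, which bounds $\Delta/S$. Also $R+m/b\lesssim\Lambda+m/b$ and
$$
\epsilon\le G^2\exp(-qS)\le G^2\exp\left(-\frac{cT}{2(R+m/b)}\right).
$$
This proves part (a).

In variant (b), the choice of $R$ gives
$$
\frac\Delta S\le C\left[\frac{\Delta\Lambda}T+\Big(\frac{\Delta\gamma}{nbT}\Big)^{2/3}\right],\qquad q^2\gamma^2=\frac{\gamma^2}{(nbR)^2}\le\Big(\frac{\Delta\gamma}{nbT}\Big)^{2/3},\qquad \frac{q\gamma^2}S\le\frac{C\gamma^2}{nbT}.
$$
This proves part (b). ∎
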